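\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\MaxGap}{\mathrm{MaxGap}}
\newcommand{\AvgGap}{\mathrm{AvgGap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Learning in Markov Potential Games:\\ The Optimal Scaling with the Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov Potential Games (MPGs) are a standard model in which independent learners provably reach Nash equilibria. Known bounds on the number of iterations involve the size of the potential, which can itself be proportional to the number $N$ of players when rewards lie in $[0,1]$. We determine the optimal dependence on $N$. We prove that every algorithm needs $\widetilde\Omega(N/\epsilon)$ iterations to find an $\epsilon$-Nash equilibrium, even if it is centralized, randomized, and sees exact Q-values at polynomially many policies per iteration. An independent algorithm matches this bound up to logarithms. If only the \emph{average} of the players' Nash gaps has to be at most $\epsilon$, the answer is a square root. With $A\le N$ actions per player we prove a lower bound of $\sqrt{NA}/\epsilon$, up to a subpolynomial factor. Independent conservative policy iteration needs $O(\sqrt{NA}/\epsilon^2)$ iterations, and in one-state games a batched version needs $O(\sqrt{NA}/\epsilon)$.
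\end{abstract}

\section{Introduction}

Markov games \cite{shapley} describe agents who act in a common environment and pursue their own rewards. Traffic networks and energy markets contain very many such agents, so the usefulness of a learning method depends on how its cost grows with their number $N$. Independent learning, in which each agent updates its policy from its own feedback, avoids any enumeration of joint actions. The number of iterations may nevertheless grow with $N$.

This growth has been studied most closely in Markov Potential Games (MPGs), the dynamic counterpart of potential games \cite{monderer}. The first guarantees contain a factor $N$ \cite{leonardos,zhangplay,ding,zhangsoftmax}. Alatur, Barakat and He \cite{alatur}, building on \cite{cen}, reduced it to $\sqrt N$ for policy mirror descent (PMD) with KL regularization. All of these bounds also contain the size $\phi_{\max}$ of the potential. This is a constant when the players share one reward. With individual rewards in $[0,1]$ it can be of order $N$, even when the players do not interact at all.

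The underlying question has therefore remained open: with bounded rewards, how many iterations do $N$ players need? All players can move at once, so one could hope for very few. We answer the question for the two usual ways of aggregating the players' incentives to deviate. Our contributions are the following, where the discount factor and the distribution mismatch coefficient are treated as constants.
\begin{itemize}
\item \textbf{Satisfying every player takes $\widetilde\Theta(N/\epsilon)$ iterations.} The lower bound (Theorem~\ref{thm:lowmax}) holds for every algorithm, with exact feedback, and already in games with one state. Thus mixed strategies and simultaneous updates gain at most logarithmic factors over letting one dissatisfied player best-respond at a time. An independent algorithm attains the bound (Theorem~\ref{thm:upmax}).
\item \textbf{Satisfying the average player takes about $\sqrt{NA}$ iterations}, where $A\le N$ is the number of actions. Independent conservative policy iteration attains this scaling from the uniform policy, with no assumption on stationary points (Theorem~\ref{thm:upavg}). No algorithm improves the exponent of $N$ or of $A$ (Theorem~\ref{thm:lowavg}).
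\end{itemize}
The lower bounds are the main results. They come from a single construction, a counter made of hidden keys, in which an inequality for decision trees rules out all unintended mixed equilibria.

\section{Related Work}

Independent policy gradient methods for MPGs were analyzed in \cite{leonardos,zhangplay,ding}, and natural policy gradient (NPG) methods in \cite{zhangsoftmax,sun,alatur}. The NPG bounds without added regularization assume isolated stationary policies and depend on a trajectory-dependent constant $c$. Entropy regularization avoids this in one-state games \cite{cen}. Frank--Wolfe updates were studied under bandit feedback in \cite{dong}; see \cite{etesami} for recent sample-based results. Table~\ref{tab} lists the closest guarantees.

Exponential lower bounds are known for particular dynamics in potential games, including regret matching \cite{rm} and follow the regularized leader \cite{ftrl}. The closest result for arbitrary algorithms is due to Babichenko and Rubinstein \cite{br}. They prove exponential query and communication lower bounds for mixed equilibria of many-player potential games at exponentially small accuracy, and point out that best-response dynamics needs only $O(N/\epsilon)$ steps. We show that this last bound is optimal, up to logarithms, in both parameters. We are not aware of an earlier algorithm-independent lower bound on iterations that is nearly linear in $N$ at constant accuracy, or of one that identifies the scaling for the average gap.

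Chains of hidden directions are a classical tool for lower bounds in parallel and nonconvex optimization \cite{nemirovski,carmon,zhou}; local search in rounds is studied in \cite{branzei}. We borrow this idea, and from \cite{carmon} the device of letting a large coordinate of either sign unlock its successor. Representing a real variable by a group of players appears in \cite{br}. The new difficulty is to keep rewards bounded while the same players take part in a very large number of stages. Exact feedback is a further obstacle, because one real number can encode a whole instance \cite{hadiji}. We handle it with a relative entropy argument of the kind used in adaptive sensing \cite{acd}.

\begin{table}[h]
\centering
\caption{Iterations needed to reach gap $\epsilon$ with rewards in $[0,1]$.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Gap & Independent & Iterations\\
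\hline
Q-ascent \cite{ding} & maximum & yes & $O(N^2A/\epsilon^2)$\\
PMD, KL regularization \cite{alatur} & maximum & yes & $O(N^{5/2}/(c\,\epsilon^2))$\\
Regularized NPG, one state \cite{cen} & maximum & yes & $\widetilde O(N^{3/2}/\epsilon^4)$\\
Best response, one state (see \cite{br}) & maximum & no & $O(N/\epsilon)$\\
\textbf{Policy iteration with probes} & maximum & yes & $\widetilde O(N/\epsilon)$\\
\textbf{Every algorithm} & maximum & -- & $\widetilde\Omega(N/\epsilon)$\\
\hline
\textbf{Conservative policy iteration} & average & yes & $O(\sqrt{NA}/\epsilon^2)$\\
\textbf{Batched version, one state} & average & no & $O(\sqrt{NA}/\epsilon)$\\
\textbf{Every algorithm} ($A\le N$) & average & -- & $(\sqrt{NA}/\epsilon)^{1-o(1)}$\\
\hline
\end{tabular}

\smallskip
\parbox{0.9\textwidth}{\small Earlier bounds are evaluated for a potential of size $\Theta(N)$. Discount and mismatch factors are omitted. The ranges of $\epsilon$ for the lower bounds are given in Theorems~\ref{thm:lowmax} and~\ref{thm:lowavg}.}
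\end{table}

\section{Preliminaries}

\noindent\textbf{Markov Game.} There are $N\ge2$ players and a finite state space $\mathcal S$. Player $i$ has an action set $\mathcal A_i$ with $|\mathcal A_i|\le A$ and a reward $r_i:\mathcal S\times\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. The state starts from a distribution $\rho$ of full support and evolves by a kernel $P(\cdot|s,a)$. The discount factor is $\gamma\in(0,1)$.

\medskip\noindent\textbf{Policies and value functions.} A joint policy $\pi\in\Pi$ assigns a distribution $\pi_{i,s}$ on $\mathcal A_i$ to each player and state, and the players randomize independently. We write $V_i^\pi(\rho)$ for the expected discounted reward of player $i$, and $Q_i^\pi(s,a)$ for its state-action value. The averaged Q-value and the mean greedy advantage are
\[
\bar Q^\pi_{i,s}(a_i)=\E_{a_{-i}\sim\pi_{-i,s}}Q_i^\pi(s,a_i,a_{-i}),\qquad
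G_i(\pi)=\sum_s\rho(s)\Big(\max_{a_i}\bar Q^\pi_{i,s}(a_i)-\langle\pi_{i,s},\bar Q^\pi_{i,s}\rangle\Big).
\]

\noindent\textbf{Occupancy measures and distribution mismatch coefficient.} We set $d^\pi_\rho(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Prob_{\rho,\pi}(s_t=s)$ and $\kappa=\sup_{\pi\in\Pi}\|d^\pi_\rho/\rho\|_\infty$. One-state games have $\kappa=1$.

\medskip\noindent\textbf{Nash equilibria.} Let $\Gap_i(\pi)=\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)$, and
\[
\MaxGap(\pi)=\max_i\Gap_i(\pi),\qquad \AvgGap(\pi)=\frac1N\sum_i\Gap_i(\pi).
\]
An $\epsilon$-Nash equilibrium is a policy with $\MaxGap(\pi)\le\epsilon$. The performance difference lemma (Lemma~\ref{lem:pdl}) gives
\begin{equation}\label{eq:gapG}
\Gap_i(\pi)\le \kappa\, G_i(\pi)/(1-\gamma).
\end{equation}

\noindent\textbf{Markov Potential Game.} The game is an MPG if some $\Phi:\Pi\to\mathbb R$ satisfies
$V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^{\pi}(\rho)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi)$ for all $i,\pi,\pi_i'$. Changing one player at a time shows that
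\begin{equation}\label{eq:range}
\sup\Phi-\inf\Phi\le N/(1-\gamma).
\end{equation}
Our upper bounds use only this definition. Our hard games also meet the stricter definition of \cite{alatur}, in which $\Phi$ is the discounted sum of a stage potential.

\medskip\noindent\textbf{Iteration complexity.} In each iteration an algorithm submits up to $B$ joint policies and receives the exact tables $\bar Q_i^\pi$ of all players for each of them. It may randomize and perform arbitrary computations. Its output counts as a submitted policy. We say that \emph{$T$ iterations are insufficient} for a task on a class of games if, for every algorithm, there is a game in the class on which, with probability at least $9/10$, no policy submitted in the first $T$ iterations solves the task.

\section{Two Independent Learning Algorithms}

In an independent algorithm $B=1$, and player $i$ chooses $\pi_i$ using only its own past tables $\bar Q_i$ and private randomness. We call a deterministic policy $\hat\pi_i$ \emph{$\xi$-greedy} at $\pi$ if at each state it selects an action within $\xi$ of maximizing $\bar Q^\pi_{i,s}$, and \emph{greedy} if $\xi=0$.

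\begin{enumerate}
\item \textbf{Policy iteration with probes.} Fix $\tau>0$, let $m=\lceil\log_2N\rceil$, and give the players distinct $m$-bit indices. Each player keeps a base policy $\pi_i$. Phase $p=0,1,\dots$ consists of $2m+2$ iterations.
\begin{enumerate}
\item Everyone plays the base policy and computes a greedy $\hat\pi_i$. Each player with $G_i(\pi)>\tau$ \emph{volunteers} with probability $2^{-(p\bmod(m+1))}$. The other players keep playing $\pi_i$ throughout the phase.
\item Each volunteer draws independent uniform $x_i,x_i'\in[0,1]$, plays $(1-x_i)\pi_i+x_i\hat\pi_i$, and stores the table it receives.
\item There is one further iteration for each bit position and bit value. Volunteers whose index has that value in that position use $x_i'$ in place of $x_i$. The other volunteers use $x_i$.
\end{enumerate}
A volunteer replaces $\pi_i$ by $\hat\pi_i$ if it received the stored table in every iteration in which it used $x_i$. The volunteering probabilities follow a standard idea from contention resolution \cite{decay}.

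\item \textbf{Conservative policy iteration.} Every player starts from the uniform policy $\pi_i^{(1)}$. All players simultaneously apply the update of Kakade and Langford \cite{kl}, with a constant step size $\alpha$:
\begin{equation}\tag{CPI}\label{eq:cpi}
\pi_i^{(t+1)}=(1-\alpha)\pi_i^{(t)}+\alpha\hat\pi_i^{(t)},\qquad \hat\pi_i^{(t)}\text{ is $\xi$-greedy at }\pi^{(t)}.
\end{equation}
\end{enumerate}

\noindent\textbf{Information setting.} The feedback is the same as in \cite{alatur}. The first algorithm uses knowledge of $\rho$, and its equality test relies on exact feedback. The second tolerates errors in the Q-values through the parameter $\xi$.

\section{Iteration Complexity Analysis}

We first state the lower bounds and then the matching guarantees. Complete proofs are in the appendices.

\subsection{Lower Bounds for All Algorithms}

For $N\ge2$, $B\ge1$ and $\epsilon\in(0,1/2]$, put
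\[
\Lambda=\log(NB/\epsilon),\qquad \Lambda_*=\Lambda\exp\big(\sqrt{\log(N/\epsilon)}\big).
\]
If $B$ is at most quasi-polynomial in $N/\epsilon$, then $\Lambda$ is polylogarithmic and $\Lambda_*=(N/\epsilon)^{o(1)}$. In the next two theorems $C$ is an absolute constant, $\gamma$ is arbitrary, and the games are $N$-player one-state MPGs with rewards in $[0,1]$.

\begin{theorem}[Lower Bound -- Maximum Gap]\label{thm:lowmax}
\leavevmode
\begin{enumerate}
\item[(i)] With two actions per player, $N/(C\log(NB))$ iterations are insufficient to find a $\frac1{400}$-Nash equilibrium.
\item[(ii)] Suppose $\min\{N,1/\epsilon\}\ge\Lambda^C$. With at most $\Lambda^C$ actions per player, $N/(\epsilon\Lambda^C)$ iterations are insufficient to find an $\epsilon$-Nash equilibrium.
\item[(iii)] Statement (ii) holds with two actions per player if $\Lambda$ is replaced by $\Lambda_*$.
\end{enumerate}
\end{theorem}

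\begin{theorem}[Lower Bound -- Average Gap]\label{thm:lowavg}
Suppose $\min\{N,1/\epsilon\}\ge\Lambda_*^C$ and $2\le A\le N$. With $A$ actions per player, $\sqrt{NA}/(\epsilon\Lambda_*^C)$ iterations are insufficient to find a policy with $\AvgGap(\pi)\le\epsilon$.
\end{theorem}

\noindent\textbf{Proof sketch.} We draw a sequence of random \emph{keys}, each an action profile of a block of players. A key is open when its block agrees with it noticeably more often than chance. The incentive to move toward a key appears only when the preceding key is open. A small Gaussian perturbation of the potential ensures that even exact feedback reveals at most one new key per iteration.

Since there are far more keys than blocks, adding one reward per key would make the rewards too large. We instead arrange the keys in a shallow search tree which reads at most one key from each block. The potential is the expected position reached by the search, and it is monotone in the agreement with each key. Under a mixed policy, several keys may pull one block in different directions. An inequality of O'Donnell, Saks, Schramm and Servedio \cite{osss} yields a key that carries a substantial share of the influence in its block. Random keys are nearly orthogonal, so the players of that block gain on average by moving toward this key. This excludes all approximate equilibria until the last key is open.

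A block that contains a sizable share of all players agrees with an unknown key up to chance fluctuations of about $\sqrt{N/A}$. Each key therefore uses about $\epsilon\sqrt{N/A}$ of the available potential range $N$, which leaves room for $\sqrt{NA}/\epsilon$ keys. For the maximum gap, most keys can be placed on blocks of polylogarithmic size, which leaves room for about $N/\epsilon$ keys.

\medskip
We note three consequences.
\begin{itemize}
\item No algorithm has a guarantee $N^{1-\delta}\,\mathrm{poly}(A,1/\epsilon)$ for Nash equilibria, or $N^{1/2-\delta}\,\mathrm{poly}(A,1/\epsilon)$ for the average gap, for any fixed $\delta>0$. For the second claim take $A=2$ and $\epsilon=\exp(-\log^{2/3}N)$. Hence a bound such as that of \cite{alatur} must contain a factor like $\phi_{\max}$ or $1/c$ which grows with $N$ in the worst case.
\item The Nash regret of \cite{ding,alatur} is the time average of $\MaxGap$, so Theorem~\ref{thm:lowmax} applies to it. Both theorems also cover methods that use $B$ sampled action profiles per update.
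\item In identical-interest games, $\widetilde\Omega(1/\epsilon)$ iterations are needed already with polylogarithmically many players (Remark~\ref{rem:common}).
\end{itemize}

\subsection{Matching Upper Bounds}

Both analyses start from a potential improvement bound.

\begin{proposition}[Potential Improvement -- Probes]\label{prop:probe}
Almost surely, a phase in which $n$ players replace their base policies increases $\Phi$ by at least $n\tau$.
\end{proposition}

\begin{theorem}[Upper Bound -- Maximum Gap]\label{thm:upmax}
In any MPG, policy iteration with probes and $\tau=(1-\gamma)\epsilon/\kappa$ reaches an $\epsilon$-Nash equilibrium that it then plays forever. The expected number of iterations until this happens is at most
\[
\frac{11\,\kappa N(\lceil\log_2N\rceil+1)^2}{(1-\gamma)^2\epsilon}.
\]
\end{theorem}

For \eqref{eq:cpi}, define $\delta_t(s)^2=\frac12\sum_i\KL(\pi^{(t)}_{i,s}\|\pi^{(t+1)}_{i,s})$ and $\|\delta_t\|_\rho^2=\sum_s\rho(s)\delta_t(s)^2$. One step can be large in this measure if it favors a rarely played action. The second inequality below shows that this cannot happen often.

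\begin{proposition}[Potential Improvement -- CPI]\label{prop:cpi}
For $\alpha\in(0,1/2]$ and all $t,T\ge1$ and $s\in\mathcal S$,
\[
\frac{\Phi(\pi^{(t+1)})-\Phi(\pi^{(t)})}{\alpha N}\ge\frac1N\sum_iG_i(\pi^{(t)})-\frac{\xi}{1-\gamma}-\frac{2\kappa\|\delta_t\|_\rho}{(1-\gamma)^3},
\qquad
\sum_{t=1}^T\delta_t(s)^2\le4\alpha^2NAT .
\]
\end{proposition}

\begin{theorem}[Upper Bound -- Average Gap]\label{thm:upavg}
\leavevmode
\begin{enumerate}
\item[(i)] In any MPG, \eqref{eq:cpi} with $\alpha\in(0,1/2]$ satisfies
\[
\frac1T\sum_{t=1}^T\AvgGap(\pi^{(t)})\le\frac{\kappa}{(1-\gamma)^2}\Big(\frac1{\alpha T}+\xi\Big)+\frac{4\alpha\kappa^2\sqrt{NA}}{(1-\gamma)^4}.
\]
For $\xi=0$ and $\alpha=\frac{(1-\gamma)^4\epsilon}{8\kappa^2\sqrt{NA}}$, this is at most $\epsilon$ once $T\ge\frac{16\kappa^3\sqrt{NA}}{(1-\gamma)^6\epsilon^2}$.
\item[(ii)] In one-state MPGs with fixed $\gamma$, a centralized algorithm with $B=(NA)^{O(\log(1/\epsilon))}$ finds a policy with $\AvgGap(\pi)\le\epsilon$ in $O(\sqrt{NA}/\epsilon)$ iterations.
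\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison to Prior Work.}
\begin{itemize}
\item Unlike the KL bound of \cite{alatur}, neither theorem involves the constant $c$, isolated fixed points, or a stage potential. We have not optimized the dependence on $\kappa$ and $\gamma$, and in Theorem~\ref{thm:upavg} it is worse than in \cite{alatur}.
\item Independence costs only logarithmic factors for the maximum gap. For the average gap, independent learners attain the optimal exponents of $N$ and $A$. Part (ii) shows that the exponent of $\epsilon$ in Theorem~\ref{thm:lowavg} is also optimal when quasi-polynomial batches are allowed.
\end{itemize}

\section{Conclusion and Future Work}

With bounded rewards, the number of iterations needed in an MPG grows essentially linearly in $N$ if every player must be nearly best-responding. It grows essentially as $\sqrt{N\min\{A,N\}}$ if this is required only on average. Independent learners achieve both rates. Several finer questions remain.
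\begin{itemize}
\item Theorem~\ref{thm:lowavg} loses a factor $\Lambda_*^C$ and requires $\epsilon\le\Lambda_*^{-C}$. It does not cover the average gap at constant accuracy.
\item With one policy per iteration, the dependence of the average-gap complexity on $\epsilon$ lies between $\epsilon^{-1}$ and $\epsilon^{-2}$.
\item We do not know whether independent learners can attain $\widetilde O(N/\epsilon)$ with inexact Q-values.
\item Our hard games have one state, so they do not address the optimal dependence on $\kappa$.
\end{itemize}

\appendix

\section{Proof of Theorems~\ref{thm:lowmax} and~\ref{thm:lowavg} (Lower Bounds)}

The proof has four parts. We show that a chain of keys stays hidden under exact feedback, build a counter, turn it into a game with no early equilibria, and choose the parameters.

Throughout, there is one state, $\mathcal A_i=\{1,\dots,A\}$, and $f(\pi)=\E_{a\sim\pi}f(a)$. Suppose that changing one action changes $\tilde\phi:\mathcal A\to\mathbb R$ by at most $1/2$. Then
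\begin{equation}\label{eq:reward}
r_i(a)=\tfrac12+\tilde\phi(a)-\tilde\phi(1,a_{-i})
\end{equation}
defines an MPG with rewards in $[0,1]$ and stage potential $\tilde\phi$, and $\Gap_i(\pi)\ge\max_{a_i}\tilde\phi(a_i,\pi_{-i})-\tilde\phi(\pi)$. We give the algorithm all the numbers $\tilde\phi(a_i,\pi_{-i})$, which determine the tables $\bar Q_i^\pi$. Its behavior on other functions $\tilde\phi$ is defined arbitrarily. By averaging, it suffices to find a random $\tilde\phi$ such that, with probability at least $9/10$, the game is valid and the algorithm fails.

\subsection{Hiding a chain of keys}

Let $Z\ge\max\{100,N,A,B,T\}$. A \emph{chain of length $T$ and size $Z$} consists of the following.
\begin{itemize}
\item Independent keys $v_1,\dots,v_T$, each uniform on a finite set.
\item Functions $U_0,\dots,U_T:\mathcal A\to[-1,1]^3$, where $U_j$ is determined by $\omega_j=(v_j,v_{j+1})$, with $v_0$ and $v_{T+1}$ omitted. Each coordinate of $U_j$ depends on a fixed set of players. For all $j\ge1$ and $a\in\mathcal A$ we require $\E\|U_j(a)\|_\infty\le Z^{-20}$.
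\item A function $\phi$, given by a fixed sum of at most $Z$ terms. Each term is a coefficient in $[-Z,Z]$ times at most $Z$ factors with values in $[-1,1]$. Each factor is a coordinate of some $U_j$, or one minus such a coordinate. The factors in a term depend on disjoint sets of players.
\end{itemize}
Here ``fixed'' means not depending on the keys.

\begin{lemma}[Hiding]\label{lem:hide}
For every chain there is a random function $\tilde\phi$ such that any algorithm run on $\tilde\phi$ satisfies the following with probability at least $0.99$. We have $\|\tilde\phi-\phi\|_\infty\le1/Z$, and every policy $\pi$ submitted in the first $T$ iterations has $\E_{a\sim\pi}\|U_T(a)\|_\infty<1/2$.
\end{lemma}

\begin{proof}
For $j\ge1$, let $\Omega_j$ be the range of $\omega_j$, and let $U_j^\omega$ be the function corresponding to $\omega\in\Omega_j$. With independent standard Gaussians $\chi_j(\omega)$, set
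\[
g_j(\omega)=\one\{\omega=\omega_j\}+Z^4|\Omega_j|^{-1/2}\chi_j(\omega),\qquad
\tilde U_j=\sum_{\omega\in\Omega_j}g_j(\omega)U_j^\omega .
\]
Let $\tilde U_0=U_0$, and define $\tilde\phi$ by substituting $\tilde U_j$ for $U_j$ in the expression for $\phi$.

Each entry of $\tilde U_j-U_j$ is a centered Gaussian with variance at most $Z^8Z^{-20}$. There are at most $3TA^N\le Z^{Z+2}$ entries. Hence all are at most $Z^{-5}$ in absolute value, except with probability $2Z^{Z+2}e^{-Z^2/2}<10^{-3}$. In that case $\|\tilde\phi-\phi\|_\infty\le Z^2((1+Z^{-5})^Z-1)\le1/Z$.

Under a product distribution, the expectation of each term of $\tilde\phi$ is the product of the expectations of its factors. So $\tilde\phi(a_i,\pi_{-i})$ is determined by $v_1$ and three linear measurements of each vector $g_j$. The measurement vectors depend only on $(a_i,\pi_{-i})$. In $T$ iterations there are at most $3T^2BNA\le3Z^5$ measurements.

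Fix the random seed of the algorithm, and extend the transcript as follows. After the policies of iteration $t$ are submitted, we reveal $v_t$ and, if $t\ge2$, all of $g_{t-1}$. We then answer the measurements of $g_t,\dots,g_T$ one at a time. By Gram--Schmidt we may discard redundant measurements and assume that each measurement vector $u$ for $g_j$ is a unit vector orthogonal to the earlier ones for $g_j$. Given the keys and the past, its answer has law
\[
\mathcal N\big(u(\omega_j),\,Z^8/|\Omega_j|\big).
\]
The conditional law of $g_{t-1}$ when it is revealed depends only on the past, which includes $v_{t-1}$ and $v_t$.

Let $\Prob$ be the joint law of the keys and this transcript. Define $\Prob_0$ by changing the mean of each measurement answer to zero and keeping all other conditional laws. Under $\Prob_0$, the transcript of iterations $1,\dots,t-1$ is generated without using $v_t,\dots,v_T$. A vector $u$ used in iteration $t$ to measure $g_j$, $j\ge t$, is thus independent of $\omega_j$, and $\E_0u(\omega_j)^2=1/|\Omega_j|$. The chain rule gives
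\[
\KL(\Prob_0\|\Prob)\le 3Z^5/(2Z^8),
\]
so the total variation distance is below $10^{-3}$ by Pinsker's inequality. Under $\Prob_0$, all policies submitted in the first $T$ iterations are independent of $v_T$. By Markov's inequality, the probability that one of them has $\E_\pi\|U_T\|_\infty\ge1/2$ is at most $2TBZ^{-20}<10^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowmax}(i)]
Let $A=2$, $Z=3200NB$, $n=\lceil160\log Z\rceil$ and $T=\lfloor N/n\rfloor$. We may assume $T\ge1$. Take $T$ disjoint blocks of $n$ players, and let $v_j$ be a uniform action profile of block $j$. Let $h_j(a)$ be the fraction of block $j$ that agrees with $v_j$. Put $o_j=\max\{4h_j-3,0\}$, $o_0=1$, $h_{T+1}=0$, and
\[
\phi=\frac n{20}\sum_{j=1}^To_{j-1}h_j,\qquad U_j=(o_j,\,0,\,o_jh_{j+1}).
\]
Hoeffding's inequality gives $\E\,o_j(a)\le e^{-n/8}\le Z^{-20}$ for $j\ge1$, so this is a chain. One action changes $\phi$ by at most $(1+4)/20=1/4$. On the event of Lemma~\ref{lem:hide}, \eqref{eq:reward} is therefore a valid game.

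At a $\frac1{400}$-Nash equilibrium $\pi$ of this game, no player can raise $\phi$ by more than $\frac1{400}+\frac2Z\le\frac1{320}$. Suppose $o_{j-1}(\pi)\ge1/2$. A player in block $j$ who disagrees with $v_j$ with probability $x$ raises $\phi$ by at least $x/40$ by switching to $v_j$. Hence $x\le1/8$, and $o_j(\pi)\ge4\cdot\frac78-3=\frac12$. By induction $o_T(\pi)\ge1/2$, so $\pi$ is not submitted in the first $T$ iterations.
\end{proof}

\subsection{A monotone counter}

Fix integers $b\ge2$, $L\ge1$ and $\zeta\in\{1,2\}$, and a number $Z\ge100$. Put
\[
K=\lceil21\log Z\rceil,\qquad\theta=1/K,\qquad\beta=\zeta b,\qquad w_k=\beta^k,\qquad M_k=3k\beta^{k+1}.
\]
Fix also integers $d\ge bL$ and $H\ge4L\beta^2$. Note that $K\ge97$. The set of \emph{labels} is $\mathcal C=\{0,\theta,1\}$ if $\zeta=1$, and $\mathcal C=\{-1,0,\theta,1\}$ if $\zeta=2$.

A \emph{counter of tier $0$} is empty. A counter of tier $k\ge1$ is a sequence
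\[
\Gamma=(\Gamma_1,j_1,\Gamma_2,j_2,\dots,\Gamma_b,j_b)
\]
of disjoint counters $\Gamma_q$ of tier $k-1$ and new \emph{nodes} $j_q$. Node $j_q$ has tier $k$ and \emph{type} $(k,q)$. We work with one root counter of tier $L$ and number all its nodes $1,\dots,T$ from left to right. Then $b^L\le T\le2b^L$. We write $k(j)$ for the tier of node $j$.

Give each node $j$ a label $c_j\in\mathcal C$. The node is \emph{open} if $|c_j|=1$ and \emph{closed} otherwise. A counter is \emph{finished} if it is empty or its last node is open. The empty counter has value $0$. For a counter $\Gamma$ of tier $k\ge1$, let $q$ be the largest index with $j_q$ open, and let $z=q\,c_{j_q}$. If there is no such index, let $q=z=0$. Define
\begin{equation}\label{eq:X}
X(\Gamma)=zM_k+\one\{q<b\}\Big(X(\Gamma_{q+1})+w_k\,\one\{\Gamma_{q+1}\text{ is finished}\}\,\one\{c_{j_{q+1}}=\theta\}\Big).
\end{equation}
Let $X$ be the value of the root. It is computed by the following \emph{search}. On entering a nonempty counter, read its $b$ own nodes and, unless it is finished, enter $\Gamma_{q+1}$. The search reads at most one node of each type, and so at most $d$ nodes. Whether a node is read does not depend on its own label.

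The search stops on entering a finished counter. Call the node immediately after that counter \emph{pending}. If the root is finished, say that $T+1$ is pending. The pending index $j$ determines the path of the search. Thus $j$ is pending exactly when all nodes in a fixed set $O_j$ are open and all nodes in a fixed set $C_j$ are closed. Here $O_j$ collects the nodes $j_q$ along the path, and $C_j$ collects the nodes $j_{q+1},\dots,j_b$. These nodes have distinct types. We have $j\in C_j$ for $j\le T$. For $j\ge2$, the last node added to $O_j$ is $j-1$, since from then on the search enters only leftmost subcounters. Writing $\mu_u=qM_k$ for a node $u$ of type $(k,q)$, we obtain
\begin{equation}\label{eq:expand}
X=\sum_{j=1}^{T+1}\one\{O_j\text{ open},\ C_j\text{ closed}\}\Big(\sum_{u\in O_j}\mu_uc_u+w_{k(j)}\one\{c_j=\theta\}\Big),
\end{equation}
where the last summand is absent for $j=T+1$.

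\begin{lemma}[Monotonicity]\label{lem:mono}
Raising the label of one node of tier $k$ either leaves $X$ unchanged or increases it by an amount in $[w_k,Hw_k]$. Moreover $|X|\le bM_L\le Hw_L$.
\end{lemma}

\begin{proof}
Let $J_k=[-(\zeta-1)bM_k,\,bM_k]$. Its length is $\beta M_k=M_{k+1}-3w_{k+2}$. Suppose that values of tier $k-1$ lie in $J_{k-1}$. The second term of \eqref{eq:X} then lies in $J_{k-1}+[0,w_k]$, an interval that contains $0$ and has length at most $M_k-2w_{k+1}$. This term vanishes when $q=b$, so $X(\Gamma)\in J_k$. By induction this holds at every tier.

Let the changed node be one of the $b$ own nodes of $\Gamma$. If the search does not enter $\Gamma$, nothing changes. Otherwise $X$ equals $X(\Gamma)$, plus either $0$ or $w_{k+1}\one\{\Gamma\text{ is finished}\}$, plus terms unaffected by the change. The signed index $z$ is nondecreasing in each label. If $z$ increases, then $X$ increases by at least
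\[
M_k-(M_k-2w_{k+1})-w_{k+1}\ge w_k,
\]
and by at most $\beta M_k+w_{k+1}\le Hw_k$. If $z$ is unchanged, so is $q$. Then $X$ can change only if the label of $j_{q+1}$ goes from $0$ to $\theta$, which adds $0$ or $w_k$.
\end{proof}

\subsection{The game}

Let $D=10^6K^2dH$. Choose $\lambda\ge K$ and $\eta\in(0,\lambda]$, and put $\lambda_k=\max\{\lambda,\eta w_k\}$. Suppose that $A\ge2$ and integers $n_1,\dots,n_L$ satisfy
\begin{equation}\label{eq:cond}
\begin{gathered}
D\lambda_k\le n_k\le\min\{A\lambda_k^2,\ N/d\},\qquad n_k\le A\lambda_k\ \text{ if }\zeta=1,\\
Z>\max\{N,\ A,\ B,\ (T+1)(L+1),\ D\lambda/\eta\}.
\end{gathered}
\end{equation}
Assign to each type $(k,q)$ its own block of $n_k$ players. The remaining players have no effect on the game. For each node $j$, draw an independent uniform action profile $v_j$ of the block of its type. If $j$ has tier $k$, define
\[
y_j(a)=\frac{\#\{i\text{ in the block}:a_i=v_{j,i}\}-n_k/A}{\lambda_k}.
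\]
For $y\in\mathbb R$, let $p(y)$ be the distribution on $\mathcal C$ with $p_c(y)\propto\exp(cy-K\one\{|c|=1\})$. Let $F(a)$ be the expectation of $X$ when the labels are drawn independently with $c_j\sim p(y_j(a))$, and put
\[
\phi=\frac{\eta}{2H}\,F .
\]

\begin{proposition}\label{prop:hard}
Assume \eqref{eq:cond}. On $N$-player one-state MPGs with $A$ actions, $T$ iterations are insufficient to find a policy at which the mean of $\Gap_i$ over each block is at most $\eta/(D\lambda)$.
\end{proposition}

We first record some properties of $p$. For a label $c$ other than the smallest, let $S(y)=S_c(y)=\sum_{c'\ge c}p_{c'}(y)$ and $\psi=S(1-S)$. The derivative of $\log(S/(1-S))$ is the mean label given $c'\ge c$ minus the mean label given $c'<c$, so it lies in $[\theta,2]$. The second derivative is the difference of the corresponding variances, so it lies in $[-1,1]$. Consequently
\begin{equation}\label{eq:S}
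\theta\psi\le S'\le2\psi,\qquad|S''|\le5\psi,\qquad|(\log\psi)'|\le2 .
\end{equation}
In particular, $\psi$ changes by a factor of at most $2$ over a distance $1/\lambda_k$. Comparing the weights that define $p$ gives
\begin{equation}\label{eq:tail}
1-S(y)\le1-p_1(y)\le3e^{-K}\quad\text{for }y\ge3K .
\end{equation}

Now fix the keys and a policy $\pi$. Consider \emph{independent} labels $c_j$ with laws $\bar p_j=\E_{a\sim\pi}p(y_j(a))$. Let $X^{(u)}$ be the value after resampling $c_u$, and let $X'$ be an independent copy of $X$. Define the influences
\[
I_u=\E|X-X^{(u)}|,\qquad\iota=\max_u I_u/\lambda_{k(u)} .
\]

\begin{lemma}[An influential node]\label{lem:infl}
\leavevmode
\begin{enumerate}
\item[(a)] For each type of tier $k$, the sum of $I_u$ over its nodes is at most $2dH\lambda_k\iota$.
\item[(b)] If node $T$ is open with probability at most $1/2$, then $\iota\ge1/(250d\lambda)$.
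\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the metric $\dist(x,x')=\min\{|x-x'|,Hw_k\}$. For $u$ of the given type, Lemma~\ref{lem:mono} gives
\[
|X-X^{(u)}|=\dist(X,X^{(u)})\le\one\{u\text{ is read}\}\big(\dist(X,X')+\dist(X^{(u)},X')\big).
\]
The two terms on the right have equal expectations, and at most one node of the type is read. So the sum in (a) is at most $2\E\,\dist(X,X')$. By Lemma~\ref{lem:osss} this is at most $2d\max_u\E\,\dist(X,X^{(u)})$, where $u$ now ranges over all nodes. If $u$ has tier $l$, any nonzero value of $|X-X^{(u)}|$ is at least $w_l$. Hence
\[
\E\,\dist(X,X^{(u)})\le I_u\min\{1,Hw_k/w_l\}\le\iota\lambda_l\min\{1,Hw_k/w_l\}\le\iota H\lambda_k .
\]
The last step follows by considering the cases $\lambda_l=\lambda$ and $\lambda_l=\eta w_l$.

(b) For $|y|\le4K$, the ratio $p_\theta(y)/p_0(y)$ lies in $[e^{-4},e^4]$. For every other attainable $y$ we have $p_0(y)+p_\theta(y)\le3e^{-K}$. Indeed, for $y>4K$ this follows from \eqref{eq:tail}. If $\zeta=1$, then $y\ge-1$ always, by \eqref{eq:cond}. If $\zeta=2$ and $y<-4K$, the label $-1$ has weight at least $e^{3K}$. Since $1+e^4<56$,
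\[
\min\{\bar p_{j,0},\bar p_{j,\theta}\}\ge(\bar p_{j,0}+\bar p_{j,\theta}-3e^{-K})/56 .
\]
Call $j$ regular if $\bar p_{j,0}+\bar p_{j,\theta}\ge6e^{-K}$. A pending node is closed, so with probability at least $1/2-6Te^{-K}\ge0.49$ some regular node $j\le T$ is pending. Condition on the set of closed nodes and on the labels of the open ones. If a regular node is pending, then by \eqref{eq:expand} $X$ takes two values, each with conditional probability at least $1/112$. Thus $\Prob(X\ne X')\ge0.49/112\ge1/250$.

Lemma~\ref{lem:osss} with the discrete metric gives a node $u$ with $\Prob(X\ne X^{(u)})\ge1/(250d)$. By Lemma~\ref{lem:mono}, $I_u\ge w_{k(u)}/(250d)$. Finally, $w_k/\lambda_k\ge1/\lambda$ for all $k$, because $w_k\ge1$ and $\eta\le\lambda$.
\end{proof}

Call the keys \emph{separated} if $|y_u(v_j)|\le K$ for all distinct nodes $u,j$ of the same type. For a node $j$ of tier $k$ and a function $f$ of the actions of its block, define
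\[
\mathcal L_jf(a)=\frac1{n_k}\sum_{i\text{ in the block}}\big(f(v_{j,i},a_{-i})-f(a)\big).
\]
This is the mean effect of a unilateral switch to the key.

\begin{lemma}[Moving toward a key]\label{lem:move}
Suppose the keys are separated. Let $u$ and $j$ have the same type, of tier $k$, and write $P_{u,c}=\E_\pi S_c(y_u)$. Then
\[
\E_\pi\,\mathcal L_j[S_c(y_u)]\ \ge\ -3e^{-K}+P_{u,c}(1-P_{u,c})\cdot
\begin{cases}1/(168K\lambda_k)&\text{if }u=j,\\ -11K/n_k&\text{if }u\ne j.\end{cases}
\]
\end{lemma}

\begin{proof}
Write $n=n_k$, $y=y_u(a)$ and $P=P_{u,c}$. Let $m=n/A+\lambda_ky$ be the number of players who agree with $v_u$. If $y\le4K$, then \eqref{eq:cond} and $\lambda_k\ge K$ give $m\le5\lambda_k^2$ and $m\le3n/4$. We also have $P(1-P)=\E_\pi\psi(y)+\mathrm{Var}_\pi S(y)$.

\emph{Case $u=j$.} Here $\mathcal L_j[S(y)]=(1-m/n)\big(S(y+1/\lambda_k)-S(y)\big)\ge0$. Using \eqref{eq:S} for $y\le4K$ and \eqref{eq:tail} for $y>4K$, we get
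\[
\mathcal L_j[S(y)]\ge\frac{\psi(y)-3e^{-K}}{8K\lambda_k}.
\]
Apply Lemma~\ref{lem:es}, with $f_i$ the value of $S(y)$ when player $i$ is counted as disagreeing. This gives
\[
\mathrm{Var}_\pi S(y)\le\E_\pi\big[m\,(S(y)-S(y-1/\lambda_k))^2\big].
\]
For $y\le4K$ the integrand is at most $5\lambda_k^2(4\psi/\lambda_k)^2\le20\psi$. Otherwise it is at most $9ne^{-2K}\le e^{-K}$. So $P(1-P)\le21\E_\pi\psi+e^{-K}$, and the claim follows.

\emph{Case $u\ne j$.} If $y>4K$, then $\mathcal L_j[S(y)]\ge-3e^{-K}$ by \eqref{eq:tail}. Suppose $y\le4K$. Let $m_+$ and $m_-$ count the players whose switch to $v_j$ creates, respectively destroys, an agreement with $v_u$. By separation,
\[
\frac{m_+-m_-}{\lambda_k}=y_u(v_j)-y\ge-5K,\qquad m_+\le\frac nA+K\lambda_k\le2\lambda_k^2,\qquad m_-\le m\le5\lambda_k^2 .
\]
Taylor's formula and \eqref{eq:S} give
\[
n\,\mathcal L_j[S(y)]\ge S'(y)\frac{m_+-m_-}{\lambda_k}-\frac{m_++m_-}{2\lambda_k^2}\cdot10\psi(y)\ge-(10K+35)\psi(y)\ge-11K\psi(y).
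\]
Take expectations and use $\E_\pi\psi\le P(1-P)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
\emph{Step 1: $\phi$ comes from a chain.} Let $o_j=p_1+p_{-1}$, $\sigma_j=p_1-p_{-1}$ and $h_j=p_\theta$, all evaluated at $y_j(a)$, with $p_{-1}=0$ if $\zeta=1$. Put $o_0=1$, $\sigma_0=h_{T+1}=0$ and $U_j=(o_j,\sigma_j,o_jh_{j+1})$. Taking expectations in \eqref{eq:expand},
\[
F=\sum_{j=1}^{T+1}\sum_{u\in O_j}\mu_u\sigma_u\prod_{l\in O_j\setminus\{u\}}o_l\prod_{l\in C_j}(1-o_l)
+\sum_{j=1}^Tw_{k(j)}\,(o_{j-1}h_j)\prod_{l\in O_j\setminus\{j-1\}}o_l\prod_{l\in C_j\setminus\{j\}}(1-o_l).
\]
There are at most $(T+1)(L+1)$ terms. Each has at most $d\le N$ factors, which depend on disjoint blocks. The coefficients in $\phi$ are at most $\eta w_L/2\le N$. For fixed $a$, the number of agreements with $v_j$ is binomial with mean $n_k/A$, so
\begin{equation}\label{eq:mgf}
\E\,e^{\pm y_j(a)}\le\exp\big(n_k/(A\lambda_k^2)\big)\le e .
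\end{equation}
Since $\|U_j\|_\infty=o_j\le e^{-K}(e^{y_j}+e^{-y_j})$, we get $\E\|U_j(a)\|_\infty\le2e^{1-K}\le Z^{-20}$. Thus Lemma~\ref{lem:hide} applies. By \eqref{eq:mgf}, the keys are separated except with probability $2T^2e^{1-K}<0.01$. From now on we work on the intersection of these two events, which has probability at least $0.98$.

\emph{Step 2: the rewards are bounded.} For any independent labels with full support, let $\Delta_{u,c}=\E[X|c_u=c]-\E[X|c_u=c^-]$, where $c^-$ is the label just below $c$. By Lemma~\ref{lem:mono}, $\Delta_{u,c}\ge0$ and $\sum_c\Delta_{u,c}\le Hw_{k(u)}\Prob(u\text{ is read})$. Summing over the nodes of one type of tier $k$ gives
\begin{equation}\label{eq:Delta}
\sum_{u,c}\Delta_{u,c}\le Hw_k .
\end{equation}
Regard $F$ as a function of the real variables $y_u$. Then $\partial F/\partial y_u=\sum_c\Delta_{u,c}S_c'(y_u)$ with $0\le S_c'\le1/2$. One action affects only the variables of one type, each by at most $1/\lambda_k$. It therefore changes $\phi$ by at most $\eta w_k/(4\lambda_k)\le1/4$, and $\tilde\phi$ by at most $1/2$. So \eqref{eq:reward} is a valid game.

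\emph{Step 3: some block has a large gap.} Let $\pi$ be submitted in the first $T$ iterations, so that $o_T(\pi)<1/2$. Use the label laws $\bar p_u$ defined by $\pi$. Choose a node $j$ attaining $\iota$, and let $k$ be its tier. In the sums below, $u$ ranges over the nodes of the same type as $j$.

Let $f$ be the function of the actions of $j$'s block obtained by averaging $F$ over all other players under $\pi$. Different blocks play independently, and each term of \eqref{eq:expand} involves at most one node of each type. Correlations between nodes of the same type therefore do not affect $f$, and
\[
f=\text{constant}+\sum_{u,c}\Delta_{u,c}\,S_c(y_u).
\]
By monotonicity, $I_u=2\sum_c\Delta_{u,c}P_{u,c}(1-P_{u,c})$. Lemma~\ref{lem:move}, \eqref{eq:Delta} and Lemma~\ref{lem:infl} now give
\[
\E_\pi\mathcal L_jf+3e^{-K}Hw_k\ \ge\ \frac{I_j}{336K\lambda_k}-\frac{6K}{n_k}\sum_uI_u
\ \ge\ \iota\Big(\frac1{336K}-\frac{12KdH}{D}\Big)\ \ge\ \frac{\iota}{400K}\ \ge\ \frac1{10^5Kd\lambda}.
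\]
Multiply by $\eta/(2H)$. The error term becomes at most $2Ne^{-K}\le1/Z$, and passing from $\phi$ to $\tilde\phi$ costs at most $2/Z$. Hence the mean of $\Gap_i(\pi)$ over this block is at least $4\eta/(D\lambda)-3/Z>\eta/(D\lambda)$.
\end{proof}

\subsection{Choice of parameters}

Let $Z=(NB/\epsilon)^3$. We use one of two settings:
\[
\begin{array}{llll}
\zeta=1,&\ell=\lceil\log_2(N/\epsilon)\rceil,&b=2,&R=\Lambda;\\[2pt]
\zeta=2,&\ell=\lceil\sqrt{\log_2(N/\epsilon)}\,\rceil,&b=2^\ell,&R=\Lambda_* .
\end{array}
\]
Put $d=b\ell$ and $H=4\ell\beta^2$. In both settings $\beta^\ell\ge N/\epsilon$, and each of $K,d,H,D,\beta,\zeta^\ell$ is at most a fixed power of $R$. For large enough $C$, the hypothesis $\min\{N,1/\epsilon\}\ge R^C$ thus implies
\begin{equation}\label{eq:large}
\epsilon\le1/(2dD),\qquad\sqrt N\ge2dD^2\beta .
\end{equation}
Below we choose $K\le\lambda\le D\sqrt N$ and $\epsilon\le\eta\le\lambda$. Let $L$ be the largest integer with $D\eta\beta^L\le N/(2d)$. By \eqref{eq:large}, $L\ge1$ and $D\lambda_k\le N/(2d)$ for all $k\le L$. Also $\beta^L\le N/\epsilon$, so $L\le\ell$ and $(T+1)(L+1)\le3N^2/\epsilon<Z$. By maximality of $L$,
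\begin{equation}\label{eq:T}
T\ge b^L=\frac{\beta^L}{\zeta^L}\ge\frac{N}{2dD\beta\zeta^\ell\,\eta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lowmax}(ii) and (iii)]
Take $\lambda=D$, $\eta=D^2\epsilon$ and $n_k=\lceil D\lambda_k\rceil$. For (ii) use $\zeta=1$ and $A=2D$. For (iii) use $\zeta=2$ and $A=2$. Since $n_k\le2D\lambda_k\le\min\{2\lambda_k^2,N/d\}$, condition \eqref{eq:cond} holds. We have $\eta/(D\lambda)=\epsilon$, so Proposition~\ref{prop:hard} excludes $\epsilon$-Nash equilibria for $T$ iterations. By \eqref{eq:T}, $T\ge N/(\epsilon R^C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowavg}]
Take $\zeta=2$, $\lambda=K\sqrt{N/A}$, $\eta=2dD\lambda\epsilon$ and $n_k=\lfloor N/d\rfloor$. Then $N/(2d)\le n_k\le A\lambda^2$, so \eqref{eq:cond} holds. Each block contains at least a fraction $1/(2d)$ of the players. If $\AvgGap(\pi)\le\epsilon$, every block therefore has mean gap at most $2d\epsilon=\eta/(D\lambda)$. Proposition~\ref{prop:hard} excludes this for $T$ iterations, and \eqref{eq:T} gives
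\[
T\ge\frac{\sqrt{NA}}{4d^2D^2K\beta2^\ell\,\epsilon}\ge\frac{\sqrt{NA}}{\epsilon\Lambda_*^C}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:common}
By Lemma~\ref{lem:mono}, $|\tilde\phi|\le\lambda_L/2+1/Z\le N/2$. We may therefore replace \eqref{eq:reward} by the common reward $\frac12+\tilde\phi/N$, which divides all gaps by $N$. Apply the construction for Theorem~\ref{thm:lowmax}(ii) with $N=\lceil\log^C(B/\epsilon)\rceil$ and accuracy $N\epsilon$. For $B=\mathrm{poly}(1/\epsilon)$ and small $\epsilon$, this shows that $1/(\epsilon\log^C(B/\epsilon))$ iterations are insufficient in identical-interest games.
\end{remark}

\section{Proof of Theorem~\ref{thm:upmax} (Policy Iteration with Probes)}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Condition on the base policy, the greedy policies and the set of volunteers. The table $\bar Q_i$ is a rational function of the volunteers' mixing weights, with no pole on the unit cube. Consider a probe in which volunteer $i$ uses $x_i$. It resamples the weights of some set of other volunteers. If $\bar Q_i$ depends on any of these weights, then some entry of the difference between the two tables is a nonzero rational function of $(x,x')$. Such a function is almost surely nonzero.

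Every volunteer $j\ne i$ is resampled in one of these probes, because the two indices differ in some bit. So, almost surely, if $i$ passes its test then $\bar Q_i$ depends on no weight except its own. The same then holds for $V_i(\rho)=\sum_s\rho(s)\langle\pi_{i,s},\bar Q_{i,s}\rangle$. Carry out the replacements one at a time. Regardless of the earlier ones, the replacement by $i$ raises $\Phi$ by
\[
V_i^{\hat\pi_i,\pi_{-i}}(\rho)-V_i^\pi(\rho)\ge G_i(\pi)>\tau ,
\]
where we used Lemma~\ref{lem:pdl} and $d_\rho^{\hat\pi_i,\pi_{-i}}\ge(1-\gamma)\rho$.
\end{proof}

By \eqref{eq:range}, there are at most $N/((1-\gamma)\tau)$ replacements in total. Group the phases into cycles of $m+1$. Suppose that $n\ge1$ players have $G_i>\tau$ at the start of a cycle. One phase of the cycle has volunteering probability $q\in(\frac1{2n},\frac1n]$. If no replacement has occurred before that phase, exactly one player volunteers in it with probability $nq(1-q)^{n-1}\ge1/(2e)$. A sole volunteer passes its test. Each such cycle thus contains a replacement with conditional probability at least $1/(2e)$, and the expected number of such cycles is at most $2eN/((1-\gamma)\tau)$.

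A cycle has $2(m+1)^2$ iterations, and $4e<11$, which gives the stated bound. Once all $G_i\le\tau$, nobody volunteers again, and the policy is an $\epsilon$-Nash equilibrium by \eqref{eq:gapG}. \qed

\section{Proof of Theorem~\ref{thm:upavg} (Conservative Policy Iteration)}

\begin{proof}[Proof of Proposition~\ref{prop:cpi}]
\emph{Movement.} Fix $i$ and $s$, write $x_t=\pi^{(t)}_{i,s}$, and let $a_t$ be the action chosen by $\hat\pi_i^{(t)}$ at $s$. Bounding the KL divergence by the $\chi^2$ divergence gives
\[
\KL(x_t\|x_{t+1})\le\sum_a\frac{(x_t(a)-x_{t+1}(a))^2}{x_{t+1}(a)}=\frac{\alpha^2}{(1-\alpha)^2}\Big(\frac1{x_{t+1}(a_t)}-1\Big).
\]
On the other hand,
\[
\sum_a\log\frac{x_{t+1}(a)}{x_t(a)}=|\mathcal A_i|\log(1-\alpha)-\log\Big(1-\frac{\alpha}{x_{t+1}(a_t)}\Big)\ge-\frac{\alpha A}{1-\alpha}+\frac{\alpha}{x_{t+1}(a_t)} .
\]
The sum of the left side over $t\le T$ is nonpositive, since the uniform distribution maximizes $\sum_a\log x(a)$. So $\sum_t1/x_{t+1}(a_t)\le AT/(1-\alpha)$, and $\sum_t\KL(x_t\|x_{t+1})\le8\alpha^2AT$. Summing over players proves the second inequality.

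\emph{Improvement.} Write $\pi=\pi^{(t)}$. Let $\nu^i$ be the joint policy in which players $1,\dots,i$ use $\pi^{(t+1)}$ and the others use $\pi$. By Lemma~\ref{lem:pdl},
\begin{equation}\label{eq:hybrid}
\Phi(\nu^i)-\Phi(\nu^{i-1})=\frac{\alpha}{1-\gamma}\sum_sd_\rho^{\nu^i}(s)\big\langle\hat\pi^{(t)}_{i,s}-\pi_{i,s},\,\bar Q_{i,s}^{\nu^{i-1}}\big\rangle .
\end{equation}
With $\bar Q^\pi$ in place of $\bar Q^{\nu^{i-1}}$, the right side is at least $\alpha G_i(\pi)-\alpha\xi/(1-\gamma)$. It remains to bound the error of this substitution.

Let $\mu$ be $\hat\pi_i^{(t)}$ or $\pi_i$. Consider two trajectories from a common $s_0\sim d_\rho^{\nu^i}$, one following $\pi$ and one following $\nu^{i-1}$, except that in both player $i$ uses $\mu$ at time $0$. By Pinsker's inequality, their joint action laws at state $s$ are within total variation distance $\delta_t(s)$. Couple them until their actions first differ. A first difference at time $l$ changes the return by at most $\gamma^l/(1-\gamma)$. Therefore
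\[
\Big|\sum_sd_\rho^{\nu^i}(s)\big\langle\mu_s,\bar Q_{i,s}^{\nu^{i-1}}-\bar Q_{i,s}^{\pi}\big\rangle\Big|\le\frac1{(1-\gamma)^2}\sum_s\tilde d(s)\delta_t(s),
\]
where $\tilde d$ is the normalized discounted occupancy of the first trajectory.

The occupancy of a given state is maximized, among all nonstationary joint policies, by a deterministic stationary one, which belongs to $\Pi$. So every joint policy started from $\rho$ has occupancy at most $\kappa\rho$. Since $d_\rho^{\nu^i}\le\kappa\rho$, it follows that $\tilde d\le\kappa^2\rho$. By Jensen's inequality, $\sum_s\tilde d(s)\delta_t(s)\le\kappa\|\delta_t\|_\rho$. The substitution in \eqref{eq:hybrid} thus costs at most $2\alpha\kappa\|\delta_t\|_\rho/(1-\gamma)^3$. Summing over $i$ proves the first inequality.
\end{proof}

\noindent\textbf{Part (i).} The movement bound gives $\frac1T\sum_t\|\delta_t\|_\rho\le2\alpha\sqrt{NA}$. Average the improvement bound over $t$, bound the total increase of $\Phi$ by \eqref{eq:range}, and apply \eqref{eq:gapG}.

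\medskip\noindent\textbf{Part (ii).} We simulate many steps of \eqref{eq:cpi} from one batch. In a one-state game, $\bar Q_i^\pi(a_i)-\bar Q_i^\pi(a_i')$ equals $f(\pi)=\E_{a\sim\pi}f(a)$ for a function $f$ with values in $[-1,1]$. These differences determine the greedy actions and the gaps.

Let $\pi$ and $\pi'$ be policies. Put $u_i=\sqrt{\pi_i}$ and $e_i=\sqrt{\pi_i'}-\sqrt{\pi_i}$, and suppose $\sum_i\|e_i\|_2^2\le1$. For complex $z$ we have, coordinatewise,
\[
\pi_i+z(\pi_i'-\pi_i)=(u_i+ze_i)^2+(z-z^2)e_i^2 .
\]
Since $2\langle u_i,e_i\rangle=-\|e_i\|_2^2$, this vector has $\ell_1$ norm at most $1+12\|e_i\|_2^2$ when $|z|=2$. By multilinearity, the polynomial $z\mapsto f(\pi+z(\pi'-\pi))$ is bounded by $\exp(12)$ on that circle. By Cauchy's estimate, its terms of degree at most $k$, evaluated at $z=1$, give $f(\pi')$ within $2^{-k}\exp(12)$. These terms can be computed from the values of $f$ at the policies obtained from $\pi$ by fixing the actions of at most $k$ players. There are at most $(NA+1)^k$ such policies, and they do not depend on $\pi'$.

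Choose $\xi$ and $\alpha\sqrt{NA}$ to be small constant multiples of $\epsilon$, and $\alpha T$ a large constant multiple of $1/\epsilon$, so that the bound in part (i) is at most $\epsilon/2$. With $k=O(\log(1/\epsilon))$, one batch around $\pi$ yields $\xi$-greedy actions, and $\AvgGap$ within $\epsilon/4$, at every $\pi'$ as above. Simulate \eqref{eq:cpi}, and request a new batch whenever $\sqrt{\pi^{(t)}}$ is at Euclidean distance more than $1$ from the square root of the last center. Since $\|\sqrt x-\sqrt{x'}\|_2^2\le\KL(x\|x')$, the number of batches is at most
\[
1+\sqrt2\sum_{t\le T}\delta_t\le1+\sqrt8\,\alpha T\sqrt{NA}=O(\sqrt{NA}/\epsilon).
\]
The iterate with the smallest estimated average gap has $\AvgGap\le\epsilon$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Performance Difference Lemma; \cite{kl}, and \cite{leonardos,alatur} for this form]\label{lem:pdl}
For all $i$, $\pi$ and $\pi_i'$,
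\[
V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)=\frac1{1-\gamma}\sum_sd_\rho^{\pi_i',\pi_{-i}}(s)\,\langle\pi_{i,s}'-\pi_{i,s},\bar Q_{i,s}^\pi\rangle .
\]
\end{lemma}

\begin{lemma}[O'Donnell--Saks--Schramm--Servedio inequality, metric form \cite{osss}]\label{lem:osss}
Let $X$ be a function of independent finitely valued random variables $c_1,\dots,c_T$, with values in a metric space, computed by a decision tree that reads at most $d$ variables. Let $X'$ be an independent copy of $X$, and let $X^{(u)}$ be the value after resampling $c_u$ alone. Then
\[
\E\,\dist(X,X')\le\sum_u\Prob(c_u\text{ is read})\;\E\,\dist(X,X^{(u)})\le d\,\max_u\E\,\dist(X,X^{(u)}).
\]
\end{lemma}

\begin{lemma}[Efron--Stein inequality; see {\cite[Section 3.1]{blm}}]\label{lem:es}
Let $f$ be a function of finitely many independent finitely valued random variables. For each $i$, let $f_i$ be a function of all of them except the $i$-th. Then $\mathrm{Var}\,f\le\sum_i\E(f-f_i)^2$.
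\end{lemma}

\end{document}
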